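# Unit Subgradients, Intersection Formulae, and the Geometry of Banach Spaces

Claude

*Autonomous unpublished manuscript*

Jourani derived a metric inequality (transversality) and an intersection formula for two closed subsets of a Banach space from the independence condition of Clarke and Raïssi. For every $\varepsilon>0$, that condition tests the pairs of subgradients of the two distance functions whose norms add up to at least $\varepsilon$. We show that in every Banach space the last nonvacuous value, $\varepsilon=2$, suffices: only approximate subgradients of norm exactly one need be tested. The weakened condition is equivalent to transversality, for all pairs of closed sets, if and only if the dual norm is weak-star Kadec. The condition for some $\varepsilon<2$ is equivalent to transversality if and only if the dual norm is weak-star uniformly Kadec–Klee or, when Clarke subgradients are used, uniformly convex. If the space has no equivalent norm with the respective uniform property, then a single transversal pair of compactly epi-Lipschitzian sets violates the corresponding condition for every $\varepsilon<2$ in every equivalent norm.

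## 1. INTRODUCTION

Let $C_1$ and $C_2$ be closed subsets of a Banach space $X$, let $x_0\in C_1\cap C_2$, and let $\partial$ be Ioffe's approximate subdifferential $\partial_G$ or Clarke's subdifferential $\partial_C$. Much of subdifferential calculus rests on the inclusion

$$\partial d(x_0,C_1\cap C_2)\subset k\,[\partial d(x_0,C_1)+\partial d(x_0,C_2)],\tag{1.1}$$

where $k>0$ and $d(\cdot,C)$ is the distance function to $C$. When one of the sets is epi-Lipschitzian (Ioffe [12]) or compactly epi-Lipschitzian (Jourani and Thibault [15]), it follows from

$$\partial d(x_0,C_1)\cap(-\partial d(x_0,C_2))=\{0\}.\tag{1.2}$$

Clarke and Raïssi [6] introduced a condition involving nearby points. We say that the sets are *$\partial$-independent at level $\varepsilon$* at $x_0$ if there are $\delta,r>0$ such that, for all $x_i\in C_i$ with $\|x_i-x_0\|<r$ and all $x_i^*\in\partial d(x_i,C_i)$,

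$$\|x_1^*\|+\|x_2^*\|\ge\varepsilon\quad\Longrightarrow\quad\|x_1^*+x_2^*\|\ge\delta.\tag{1.3}$$

Their condition, called strong independence in [14], is independence at every level $\varepsilon>0$. The requirement becomes weaker as $\varepsilon$ grows. At $\varepsilon=2$ it involves only subgradients of norm one, and for $\varepsilon>2$ it is vacuous.

Jourani [14, Proposition 4.1 and Theorem 4.4] proved that strong $\partial_G$-independence implies (1.1) in any Banach space, with no compactness assumption. He first showed, in an equivalent asymmetric form, that there are $\kappa\in\,]0,1[$ and $r>0$ such that

$$\kappa\, d\big(x,(C_1-y_1)\cap(C_2-y_2)\big)\le\max_{i=1,2}d(x+y_i,C_i)\tag{1.4}$$

whenever $\|x-x_0\|\le r$ and $\|y_i\|\le r$. This property is now called *transversality* at $x_0$. His proof uses only one level, which may be any number below $1/4$.

Later criteria for transversality are usually stated with normal cones. In Asplund spaces Fréchet normals give a necessary and sufficient condition (Kruger [17]; see [18, Theorem 1]). In general Banach spaces Clarke or approximate normals give a sufficient condition (Zheng and Ng [21], Bui and Kruger [4], Cuong and Kruger [7]). These sufficient conditions imply (1.2), because passing to a cone discards the length of a subgradient of the distance function.

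We use that length to determine how far Jourani's hypothesis can be weakened. There are three main results.

First, $\partial_G$-independence at level $2$ implies (1.4) and (1.1) in every Banach space, with an explicit constant (Theorem 4.2). In Asplund spaces this can be deduced from the Fréchet criterion. In general spaces even the existence of a subgradient of norm one requires a proof, which we give in Section 3.

Second, we find exactly when the converse holds (Theorem 5.4). Each entry of the following table is necessary and sufficient for every transversal pair of closed sets to be independent at the level indicated.

| Level | $\partial=\partial_G$ | $\partial=\partial_C$ |
|---|---|---|
| $\varepsilon=2$ | dual norm weak-star Kadec | dual norm weak-star Kadec and strictly convex |
| some $\varepsilon<2$, depending on the pair | dual norm weak-star uniformly Kadec–Klee | dual norm uniformly convex |
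| a prescribed $\varepsilon\in\,]0,2[$ | $\dim X<\infty$ | $\dim X=1$ |

Thus, when the dual norm is weak-star Kadec, no weaker hypothesis than $\partial_G$-independence at level $2$ can give (1.4). Necessity refers here to (1.4), since (1.1) alone holds trivially when $C_1=C_2$.

Third, we allow the norm to be chosen after the sets. Every transversal pair is then independent at some level below $2$ exactly when the Szlenk index of $X$ is at most $\omega$ (for $\partial_G$), or when $X$ is superreflexive (for $\partial_C$). Otherwise one pair is a counterexample for all equivalent norms at once (Theorem 6.1). We close with a sharp bound for the level in Hilbert space.

Throughout, $X\neq\{0\}$ is a real Banach space, $B$ and $B^*$ are the closed unit balls of $X$ and $X^*$, and $S^*$ is the unit sphere of $X^*$. We write $\mathrm{cl}^*$ for weak-star closure and $\operatorname{conv}$ for convex hull. The product $X\times X$ carries the maximum norm. An inequality containing $\pm$ is required for both signs.

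## 2. PRELIMINARIES

Only subdifferentials of Lipschitz functions are needed. For such a function $f$, the set $\partial_Gf(x)$ is denoted by $\hat\partial_Gf(x)=\partial_Af(x)$ in [14]. A functional $x^*$ belongs to it if and only if, for every finite dimensional subspace $L$ and every $\gamma>0$, there is $y$ with $\|y-x\|<\gamma$ and

$$\langle x^*,l\rangle\le f(y+l)-f(y)+\gamma\|l\|\quad\text{for all sufficiently small }l\in L.\tag{2.1}$$

**THEOREM 2.1** ([11, 12]; see also [5] and [14, Theorem 2.1]). *Let $f$ and $g$ be Lipschitz on $X$.*

(a) *The set $\partial_Gf(x)$ is nonempty, weak-star compact, and bounded by the Lipschitz constant of $f$. It is the convex subdifferential if $f$ is convex near $x$. The graph of $\partial_Gf$ is closed in the product of the norm and weak-star topologies, and $\partial_Cf(x)=\mathrm{cl}^*\operatorname{conv}\partial_Gf(x)$.*

(b) *One has $\partial_G(f+g)(x)\subset\partial_Gf(x)+\partial_Gg(x)$ and*
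$$\partial_G\max(f,g)(x)\subset\bigcup_{0\le\lambda\le1}[\lambda\partial_Gf(x)+(1-\lambda)\partial_Gg(x)].$$

(c) *If $f=d(\cdot,C)$, with $C$ closed and $x\in C$, then the point $y$ in (2.1) can be taken in $C$.*

Let $C$ be closed and $x\in C$. By (c), if a Lipschitz function $g$ vanishes on $C$ and majorizes $d(\cdot,C)$ near $x$, then

$$\partial_Gd(x,C)\subset\partial_Gg(x).\tag{2.2}$$

Taking for $g$ a multiple of $d(\cdot,C)$ gives

$$[0,1]\,\partial_Gd(x,C)=\partial_Gd(x,C).\tag{2.3}$$

By (b), every element of $\partial_Gd((x_1,x_2),C_1\times C_2)$ has the form

$$(\lambda x_1^*,(1-\lambda)x_2^*),\qquad 0\le\lambda\le1,\quad x_i^*\in\partial_Gd(x_i,C_i).\tag{2.4}$$

A set $C$ is *compactly epi-Lipschitzian* at $x_0\in C$ [3] if there are a compact set $K$ and $r>0$ with $C\cap(x_0+rB)+trB\subset C-tK$ for $0<t<r$.

For $x^*\in B^*$ put
$$\operatorname{osc}(x^*)=\inf\{\operatorname{diam}(W\cap B^*): W\text{ is weak-star open},\ x^*\in W\}.$$
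The dual norm is *weak-star Kadec* if $\operatorname{osc}=0$ on $S^*$. It is *weak-star uniformly Kadec–Klee* if $\operatorname{osc}(x^*)\to0$ uniformly as $\|x^*\|\to1$. For the earlier use of Kadec norms in the analysis of distance functions, see Borwein and Giles [2].

For a weak-star compact set $K$ and $\eta>0$, let $s_\eta(K)$ consist of the points of $K$ all of whose relative weak-star neighbourhoods have diameter greater than $\eta$. The Szlenk index satisfies $\operatorname{Sz}(X)\le\omega$ if, for every $\eta>0$, some finite iterate $s_\eta^n(B^*)$ is empty. The space $X$ is *Asplund* if its separable subspaces have separable duals. The following facts are used only in Section 6.

**THEOREM 2.2.** (a) [16, 20] *If $\operatorname{Sz}(X)\le\omega$, then $X$ has an equivalent norm whose dual is weak-star uniformly Kadec–Klee.* [19] *If $\operatorname{Sz}(X)>\omega$, then $\operatorname{Sz}(Y)>\omega$ for some separable closed subspace $Y$.*

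(b) [10, 8] *A superreflexive space has an equivalent norm whose dual is uniformly convex.* [13] *If $X$ is not superreflexive, then no closed subspace $Y$ of finite codimension is, and for every $N$ there are $z_1,\dots,z_N\in Y$ and $z_1^*,\dots,z_N^*\in Y^*$, all of norm at most one, with $\langle z_i^*,z_j\rangle=1/2$ for $i\le j$ and $\langle z_i^*,z_j\rangle=0$ for $i>j$.*

(c) [8] *If $X^*$ is separable, then $X$ has an equivalent norm whose dual is weak-star Kadec and strictly convex.*

We attach two constants to $(C_1,C_2,x_0)$, with the convention $\sup\emptyset=0$. The transversality constant $\tau$ is the supremum of the $\kappa\in\,]0,1[$ for which (1.4) holds with some $r>0$. The constant $\sigma$ is the supremum of the $\kappa\in\,]0,1[$ such that
$$\|\lambda x_1^*+(1-\lambda)x_2^*\|\ge\kappa$$
for all $\lambda\in[0,1]$, all $x_i\in C_i$ in some neighbourhood of $x_0$, and all $x_i^*\in\partial_Gd(x_i,C_i)\cap S^*$.

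For $u^*,v^*\in S^*$ and $\lambda\in[0,1]$ one has

$$\|u^*+v^*\|\le4\|\lambda u^*+(1-\lambda)v^*\|.\tag{2.5}$$

Indeed, $w^*=\lambda u^*+(1-\lambda)v^*$ satisfies $|1-2\lambda|\le\|w^*\|$ and $u^*+v^*=2w^*+(1-2\lambda)(u^*-v^*)$. Hence $\sigma>0$ if and only if the sets are $\partial_G$-independent at level $2$.

## 3. UNIT SUBGRADIENTS

In this section $C$ is a closed subset of $X$. Following the idea of Bishop and Phelps [1], we touch $C$ with convex cones. We make the cones increase, so that the norm of the resulting subgradients survives a weak-star limit.

**DEFINITION 3.1.** A nonempty bounded convex set $Q$ is *exterior* to $C$ at $x\in C$ if there is $\alpha>0$ such that $x+tv\notin C$ for all $v\in Q+2\alpha B$ and $0<t\le\alpha$.

In that case $0\notin Q+2\alpha B$, so every element of $Q+\alpha B$ has norm greater than $\alpha$. With $r=\alpha^2$, the convex cone $P=\{tv:t>0,\ v\in Q+\alpha B\}$ therefore satisfies

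$$C\cap(x+P)\cap(x+rB)=\emptyset.\tag{3.1}$$

**LEMMA 3.2.** *If $Q$ is exterior to $C$ at $x$, there is $x^*\in\partial_Gd(x,C)$ such that $\langle x^*,v\rangle\ge c$ whenever $c\ge0$ and $v+cB\subset Q$.*

*Proof.* The function $d(\cdot,X\setminus P)$ is concave on $P$. Hence
$$g(v)=\sup_{w\in P}\,[d(w,X\setminus P)-\|v-w\|]$$
is concave and 1-Lipschitz. It satisfies $g\le d(\cdot,X\setminus P)$, with equality on $P$, and so $g(0)=0$. For $\|v\|\le r/2$, (3.1) gives
$$d(x+v,C)\ge d(v,X\setminus P)\ge g(v).$$
Thus $x$ is a local minimizer of $d(\cdot,C)-g(\cdot-x)$. The sum rule yields $x^*\in\partial_Gd(x,C)$ such that $-x^*$ is a subgradient of the convex function $-g$ at $0$. This means $x^*\ge g$. Finally, $v+cB\subset Q$ implies $g(v)\ge c$. ∎

**LEMMA 3.3.** *Let $Q$ be exterior to $C$ at $x$, let $0<\eta<1$, and let $\rho>0$. There are $y\in C\cap(x+\rho B)$ and a unit vector $h$ such that*
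$$Q'=\operatorname{conv}\big(Q\cup(h+(1-\eta)B)\big)$$
*is exterior to $C$ at $y$.*

*Proof.* Assume $x=0$ and take $\alpha,r,P$ as in (3.1). Put $c=\min(\alpha,\eta/2)$ and fix $R\ge2$ with $Q\subset RB$. Choose $\gamma>0$ and then $s>0$ such that
$$\gamma(R+c)<c/2,\qquad sR/\gamma<\min(\rho,r).$$
Fix $q\in Q$ and put $\varphi=d(\cdot,sq+P)$. This function is convex and 1-Lipschitz, and $\varphi(0)\le sR$. Since $sq+P+s\alpha B\subset P$, we have $\varphi\ge s\alpha$ on $C\cap rB$.

Ekeland's principle [9] gives $y\in C$ with $\|y\|\le sR/\gamma$ such that $m=\varphi(y)>0$ and

$$\varphi(u)\ge m-\gamma\|u-y\|\quad\text{for all }u\in C\cap rB.\tag{3.2}$$

Choose $p\in sq+P$ with $(1-\eta/2)\|p-y\|\le m$, and put $h=(p-y)/\|p-y\|$. We claim that

$$\varphi(y+tv)\le m-ct\quad\text{for }v\in Q',\ 0<t\le\min(m,m/\alpha).\tag{3.3}$$

If $v\in Q$, then $P+tv+t\alpha B\subset P$, whence
$$\varphi(y+tv)\le d(y,sq+P+t\alpha B)=m-t\alpha.$$
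Next, convexity and $\varphi(p)=0$ give $\varphi(y+th)\le m-t(1-\eta/2)$. So $\varphi(y+tv)\le m-t\eta/2$ for $v\in h+(1-\eta)B$. Convexity now gives (3.3).

For $v\in Q'+(c/2)B$ we have $\|v\|\le R+c$, and therefore
$$\varphi(y+tv)\le m-ct/2<m-\gamma t\|v\|.$$
Since $\|y\|<r$, all these points $y+tv$ lie in $rB$ when $t$ is small. By (3.2), none of them belongs to $C$. ∎

**PROPOSITION 3.4.** *Let $Q$ be exterior to $C$ at $x$, and let $\rho>0$. There are $y\in C\cap(x+\rho B)$ and $y^*\in\partial_Gd(y,C)$ such that $\|y^*\|=1$ and $y^*\ge0$ on $Q$.*

*Proof.* Start from $y_0=x$ and $Q_0=Q$. Lemma 3.3 gives points $y_n\in C$, unit vectors $h_n$, and increasing sets $Q_n$ exterior to $C$ at $y_n$, with
$$\|y_n-y_{n-1}\|\le2^{-n}\rho,\qquad h_n+(1-2^{-n})B\subset Q_n.$$
By Lemma 3.2 there is $y_n^*\in\partial_Gd(y_n,C)$, nonnegative on $Q$, with $\langle y_n^*,h_j\rangle\ge1-2^{-j}$ for all $1\le j\le n$.

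Let $y=\lim y_n$ and let $y^*$ be a weak-star cluster point of $(y_n^*)$. Then $y^*\in\partial_Gd(y,C)$ and $y^*\ge0$ on $Q$. Also $\langle y^*,h_j\rangle\ge1-2^{-j}$ for every $j$, so $\|y^*\|=1$. ∎

## 4. INTERSECTION FORMULAE

Let $C_1,C_2$ be closed and $x_0\in C_1\cap C_2$. The next lemma is the usual Ekeland argument for metric regularity, stopped before any subdifferential is taken.

**LEMMA 4.1.** *Let $\tau<\kappa<1$. Every neighbourhood of $(x_0,x_0)$ contains a point of $C_1\times C_2$ at which, for some unit vector $h\in X\times X$, the set*
$$Q=\{h+(w,w):\|w\|\le1/\kappa\}$$
*is exterior to $C_1\times C_2$.*

*Proof.* Fix $\beta\in\,]\tau,\kappa[$ and $\gamma\in\,]0,1[$ with $\gamma(3+1/\kappa)<1-\beta/\kappa$. Let $r>0$. Inequality (1.4), with $\beta$ in place of $\kappa$, fails for some $x\in x_0+rB$ and some $y=(y_1,y_2)$ with $\|y\|\le r$. Put
$$D=d\big(x,(C_1-y_1)\cap(C_2-y_2)\big)\in\,]0,+\infty],\qquad\psi(u,a)=\|(u,u)+y-a\|.$$
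There is $a^0\in C_1\times C_2$ with $\psi(x,a^0)<\min(\beta D,3r)$. Ekeland's principle on $X\times(C_1\times C_2)$ gives $(\bar u,\bar a)$ such that $\mu=\psi(\bar u,\bar a)$ satisfies $\mu+\beta\|\bar u-x\|\le\psi(x,a^0)$ and

$$\psi(u,a)\ge\mu-\beta\|u-\bar u\|-\gamma\|a-\bar a\|\quad(u\in X,\ a\in C_1\times C_2).\tag{4.1}$$

Since $\|\bar u-x\|<D$, we have $\mu>0$. Moreover $\|\bar a-(x_0,x_0)\|\le5r+3r/\beta$, which is arbitrarily small.

Put $h=((\bar u,\bar u)+y-\bar a)/\mu$. Let $v=h+(w,w)+b$ with $\|w\|\le1/\kappa$ and $\|b\|\le\gamma$, and let $0<t\le\mu$. If $\bar a+tv\in C_1\times C_2$, then (4.1) gives
$$\mu-t+\gamma t\ge\psi(\bar u+tw,\bar a+tv)\ge\mu-t\beta/\kappa-\gamma t(2+1/\kappa),$$
contrary to the choice of $\gamma$. So $Q$ is exterior at $\bar a$. ∎

**THEOREM 4.2.** *In every Banach space, $\tau\ge\sigma$. Consequently, if $C_1$ and $C_2$ are $\partial_G$-independent at level $2$ at $x_0$, then they are transversal at $x_0$, and for $\partial=\partial_G$ and $\partial=\partial_C$,*

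$$\partial d(x_0,C_1\cap C_2)\subset\frac1\sigma\bigcup_{0\le\lambda\le1}[\lambda\,\partial d(x_0,C_1)+(1-\lambda)\,\partial d(x_0,C_2)].\tag{4.2}$$

*In particular, (1.1) holds with $k=1/\sigma$.*

*Proof.* Suppose $\tau<\kappa<\sigma$. Apply Lemma 4.1, then Proposition 3.4 in $X\times X$, and then (2.4). We obtain $x_i\in C_i$ arbitrarily close to $x_0$, subgradients $x_i^*\in\partial_Gd(x_i,C_i)$, and $\lambda\in[0,1]$ such that
$$\lambda\|x_1^*\|+(1-\lambda)\|x_2^*\|=1$$
and $(\lambda x_1^*,(1-\lambda)x_2^*)$ is nonnegative on $Q$. The latter property gives
$$\|\lambda x_1^*+(1-\lambda)x_2^*\|\le\kappa.$$
As $\kappa<1$, these two relations force $0<\lambda<1$, and hence $\|x_1^*\|=\|x_2^*\|=1$. This contradicts $\kappa<\sigma$.

Now let $0<\kappa<\sigma$. Near $x_0$ we have $\kappa\,d(\cdot,C_1\cap C_2)\le\max_id(\cdot,C_i)$. By (2.2) and Theorem 2.1(b), formula (4.2) holds for $\partial_G$ with $\kappa$ in place of $\sigma$. The union in (4.2) is weak-star compact, so we may let $\kappa\to\sigma$. For $\partial_C$ the union is also convex, and we take closed convex hulls. Formula (1.1) follows from (2.3). ∎

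*Remarks.* (1) The factor $1/\sigma$ in (4.2) cannot be lowered. For two half-spaces with linearly independent unit normals $u^*,v^*$ at $x_0$, the number $\sigma$ is the least norm of a point $w^*$ of $[u^*,v^*]$. The union is $\operatorname{conv}\{0,u^*,v^*\}$, and $w^*/\sigma$ belongs to the left side.

(2) In the marginal function estimate and the chain rule of [14, Theorems 5.1(i) and 5.5(i′)], strong independence is used only through (1.1). It can therefore be replaced there by $\partial_G$-independence at level $2$.

## 5. NECESSITY OF INDEPENDENCE

We first show that a subgradient with small oscillation is almost a Fréchet normal at a nearby point.

**LEMMA 5.1.** *Let $C$ be closed, $x\in C$, $x^*\in\partial_Gd(x,C)$, and $\operatorname{osc}(x^*)<\eta$. There are points $y\in C$ arbitrarily close to $x$ such that $\langle x^*,v\rangle\le\eta\|v\|$ whenever $y+v\in C$ and $v$ is sufficiently small.*

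*Proof.* Choose a finite dimensional subspace $L$ and an arbitrarily small $\gamma>0$ such that $u^*\in B^*$ and $\|(u^*-x^*)|_L\|\le\gamma$ imply $\|u^*-x^*\|\le\eta$. Take $y\in C$ as in (2.1), the inequality being valid for $\|l\|\le r$, say.

Let $y+v\in C$ with $\|v\|\le\gamma r$. Then
$$\langle x^*,l\rangle-\gamma\|l\|\le\|l-v\|\quad\text{for all }l\in L.$$
For $\|l\|\le r$ this follows from (2.1). For $\|l\|>r$ it follows from $\|x^*\|\le1$ and $\|v\|\le\gamma\|l\|$.

By the Hahn–Banach theorem there is a continuous affine function $u^*+b$ that majorizes the left side on $L$ and minorizes $\|\cdot-v\|$ on $X$. It follows that $\|u^*\|\le1$, $\|(u^*-x^*)|_L\|\le\gamma$, $b\ge0$, and $\langle u^*,v\rangle\le-b\le0$. Hence $\langle x^*,v\rangle\le\eta\|v\|$. ∎

**LEMMA 5.2.** *Suppose (1.4) holds with $\kappa$ and $r$. Let $x_i\in C_i$, $\|x_i-x_0\|<r$, and $x_i^*\in\partial_Gd(x_i,C_i)$, with $\operatorname{osc}(x_i^*)<\eta$. If $\lambda_i\ge0$ and $\lambda_1+\lambda_2=1$, then*
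$$\|\lambda_1x_1^*+\lambda_2x_2^*\|\ge\kappa(\lambda_1\|x_1^*\|+\lambda_2\|x_2^*\|)-2\eta.$$

*Proof.* Take points $z_i\in C_i$ from Lemma 5.1 with $\|z_i-x_0\|<r$, and let $h_i\in B$. For small $t>0$ apply (1.4) to $x=x_0$ and $y_i=z_i-x_0+th_i$. There is $w_t$ with $\|w_t\|\le t/\kappa+t^2$ and $z_i+th_i+w_t\in C_i$ for $i=1,2$. Lemma 5.1 gives
$$t\sum_i\lambda_i\langle x_i^*,h_i\rangle\le\Big\|\sum_i\lambda_ix_i^*\Big\|\,\|w_t\|+\eta(t+\|w_t\|).$$
Multiply by $\kappa/t$, let $t\to0$, and take the supremum over $h_1,h_2$. ∎

The counterexamples in this section and the next come from one construction, in which thin lenses are removed from the space.

**PROPOSITION 5.3.** *Let $U,V\subset S^*$ be nonempty, with $\|u^*\pm v^*\|\ge\delta>0$ for all $u^*\in U$ and $v^*\in V$. There are closed sets $C_1,C_2$, transversal at $0$, with the following properties.*

(i) *$[-1,1]\,\mathrm{cl}^*U\subset\partial_Gd(0,C_1)$ and $[-1,1]\,\mathrm{cl}^*V\subset\partial_Gd(0,C_2)$.*

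(ii) *If $U$ and $V$ are countable, then (i) holds for the distance functions of every equivalent norm on $X$, once the elements of $U$ and $V$ are normalized in its dual norm.*

(iii) *If some $e\in B$ satisfies $\langle u^*,e\rangle\ge1/3$ for all $u^*\in U\cup V$, then both sets are compactly epi-Lipschitzian at $0$.*

*Proof.* We construct $C_1$ from $U$. The set $C_2$ is obtained from $V$ in the same way.

The weak-star topology of $B^*$ has a base of cardinality at most the density character of $X$. If $U$ has larger cardinality, replace it by a weak-star dense subset of at most that cardinality. Let $Z$ be a maximal $\frac12$-separated subset of the unit sphere of $X$. By Riesz's lemma its span is dense, so $J=\mathbb N\times Z$ has cardinality at least the density character. Split $\mathbb N=\{1,2,\dots\}$ into infinitely many infinite sets $N_k$ and map each $N_k\times Z$ onto $U$. This gives labels $u_j^*\in U$, for $j=(n,z)\in J$, such that each element of $U$ occurs with arbitrarily large $n$.

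Put $\eta=\delta/20\le1/10$. For $j=(n,z)$ put $z_j=2^{-n}z$, $r_j=2^{-n}/20$, $\eta_j=\eta/n$, and
$$g_j(x)=|\langle u_j^*,x-z_j\rangle|-\eta_j\min\{r_j,\,2r_j-\|x-z_j\|\}.$$
Define
$$\Omega_j=\{g_j<0\},\qquad C_1=X\setminus\bigcup_{j\in J}\Omega_j.$$
The open set $\Omega_j$ lies in the ball $z_j+2r_jB$. These balls miss $0$, and every $x\ne0$ has a neighbourhood meeting at most one of them. Thus $C_1$ is closed and contains $0$ and the boundary of every $\Omega_j$. Choose $e_j$ with $\langle u_j^*,e_j\rangle=1$ and $\|e_j\|\le2$.

*Subgradients.* Near $p=z_j\mp\eta_jr_je_j$, the set $C_1$ coincides with the half-space $\{x:\langle\pm u_j^*,x-p\rangle\le0\}$. So for any equivalent norm $|\cdot|$, the functional $\pm u_j^*/|u_j^*|$ is a subgradient at $p$ of the corresponding distance function. These points tend to $0$ as $n\to\infty$. Closedness of the graph and (2.3) give (i) and (ii).

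*Transversality.* We claim that for each $x\in C_1$ there is $u^*\in U\cup(-U)$ such that

$$\langle u^*,q\rangle\ge\eta\|q\|\quad\Longrightarrow\quad d(x+tq,C_1)=o(t)\text{ as }t\downarrow0.\tag{5.1}$$

If $x\ne0$, at most one set $\Omega_j$ is relevant. Choose $u^*=\pm u_j^*$ with $\langle u^*,x-z_j\rangle\ge0$. For $q$ as in (5.1) we then have $g_j(x+tq)\ge g_j(x)\ge0$.

For $x=0$, note that moving a point $y\in\Omega_j$ along $e_j$ or $-e_j$ gives $d(y,C_1)\le2\eta_jr_j\le\|y\|/n$. Hence $d(y,C_1)=o(\|y\|)$ as $y\to0$, and any $u^*$ will do.

Suppose now that $\tau<\eta$. Lemma 4.1, with $\kappa=\eta$, gives a point $a=(a_1,a_2)$ and a set $Q$ exterior to $C_1\times C_2$ at $a$. Let $u^*$ and $v^*$ correspond to $a_1$ and $a_2$ as in (5.1). By (2.5) the segment $[u^*,v^*]$ misses $(\delta/5)B^*$. Weak-star separation gives a unit vector $z$ at which both functionals are at least $\delta/5=4\eta$.

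The vector $q=h+(z,z)/\eta$ belongs to $Q$. It satisfies $\langle u^*,q_1\rangle\ge3\ge\eta\|q_1\|$ and $\langle v^*,q_2\rangle\ge3\ge\eta\|q_2\|$. Hence $d(a+tq,C_1\times C_2)=o(t)$, which is impossible because $Q$ is exterior. So $\tau\ge\eta$.

*Proof of* (iii). Let $x\in C_1$ and $y\in(x+tB)\cap\Omega_j$. Since $g_j$ is 2-Lipschitz, $g_j(y)\ge-2t$. Starting from $y$ in one of the directions $\pm e$, the function $g_j$ grows at rate at least $1/3-\eta>1/5$. So $y+se$ lies on the boundary of $\Omega_j$ for some $|s|\le10t$. We may take $K=[-10,10]e$ and $r=1$. ∎

**THEOREM 5.4.** *Fix the norm of $X$ and a number $\varepsilon_0\in\,]0,2[$. Every pair of closed sets that is transversal at a point is, at that point,*

(a) *$\partial_G$-independent at level $2$ if and only if the dual norm is weak-star Kadec, and in this case $\tau=\sigma$ for all pairs;*

(b) *$\partial_G$-independent at some level below $2$ if and only if the dual norm is weak-star uniformly Kadec–Klee;*

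(c) *$\partial_G$-independent at level $\varepsilon_0$ if and only if $\dim X<\infty$;*

(d) *$\partial_C$-independent at level $2$ if and only if the dual norm is weak-star Kadec and strictly convex;*

(e) *$\partial_C$-independent at some level below $2$ if and only if the dual norm is uniformly convex;*

(f) *$\partial_C$-independent at level $\varepsilon_0$ if and only if $\dim X=1$.*

*Proof of the "if" parts.* Let (1.4) hold with $\kappa$ and $r$. In case (a), Lemma 5.2 applies to unit subgradients with every $\eta>0$. It gives $\sigma\ge\tau$, and Theorem 4.2 gives equality. With $\lambda_i=1/2$ the lemma reads

$$\|x_1^*+x_2^*\|\ge\kappa(\|x_1^*\|+\|x_2^*\|)-4\eta.\tag{5.2}$$

For (b), choose $\theta\in\,]0,1[$ such that $\|x^*\|\ge1-\theta$ implies $\operatorname{osc}(x^*)<\kappa/8$. Then (1.3) holds with $\varepsilon=2-\theta$ and $\delta=\kappa/2$. For (c), the oscillation vanishes on $B^*$, and we take $\delta=\kappa\varepsilon_0$. Case (f) follows from (c), since in dimension one (2.3) makes $\partial_Gd$ convex.

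For (d), a unit element of $\partial_Cd(x,C)$ is an extreme point of $B^*$, hence of $\mathrm{cl}^*\operatorname{conv}\partial_Gd(x,C)$. By Milman's theorem it belongs to $\partial_Gd(x,C)$, and (a) applies.

For (e), put $\eta=\kappa/12$. Choose $\theta\in\,]0,1/4[$ such that each slice $\{u^*\in B^*:\langle u^*,h\rangle>1-2\theta\}$, with $\|h\|=1$, has diameter less than $\eta$. Any $x_i^*\in\partial_Cd(x_i,C_i)$ with $\|x_i^*\|\ge1-\theta$ lies in such a slice. That slice also contains some $g_i^*\in\partial_Gd(x_i,C_i)$, and
$$\|g_i^*-x_i^*\|<\eta,\qquad\operatorname{osc}(g_i^*)<\eta,\qquad\|g_i^*\|>1/2.$$
Applying (5.2) to $g_1^*,g_2^*$ gives $\|x_1^*+x_2^*\|\ge\kappa-6\eta=\kappa/2$. This is independence at level $2-\theta$.

*Proof of the "only if" parts.* In each case we choose $U$ and $V$ and apply Proposition 5.3(i). A functional $w^*\in\partial d(0,C_1)\cap(-\partial d(0,C_2))$ excludes independence at every level $\varepsilon\le2\|w^*\|$.

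(c) Let $\dim X=\infty$, $v^*\in S^*$, and $t=\varepsilon_0/2$. Take $V=\{v^*\}$ and $U=\{u^*\in S^*:\|u^*\pm v^*\|>(1-t)/2\}$. The two inequalities define a weak-star neighbourhood of $tv^*$, and $S^*$ is weak-star dense in $B^*$. So $tv^*\in\mathrm{cl}^*U$.

(a) For $v^*\in S^*$ and $c>0$ put
$$A(v^*)=\{u^*\in S^*:\|u^*\pm v^*\|\ge2c\}.$$
Let $w^*\in B^*$ satisfy $\operatorname{osc}(w^*)>8c$ and $\|w^*\|>1-c$, and put $v^*=w^*/\|w^*\|$. We claim that

$$tv^*\in\mathrm{cl}^*A(v^*)\quad\text{for some }t\in[\|w^*\|,1].\tag{5.3}$$

There is a net in $B^*$ that converges weak-star to $w^*$ and stays at distance greater than $4c$ from it. We may assume that its norms converge to some $s\in[\|w^*\|,1]$. The normalized net converges to $w^*/s$. Eventually it is at distance greater than $2c$ from $v^*$ and, by lower semicontinuity of the norm, at distance greater than $1>2c$ from $-v^*$. This proves (5.3).

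If the dual norm is not weak-star Kadec, we use (5.3) with $\|w^*\|=1$ and take $U=A(v^*)$ and $V=\{v^*\}$.

(b) If the uniform property fails, (5.3) gives $c>0$, $v_k^*\in S^*$, and $t_k\to1$ with $t_k\le 1$ and $t_kv_k^*\in\mathrm{cl}^*A(v_k^*)$. If $\{v_k^*\}$ is totally bounded, pass to a subsequence of diameter at most $c$, and take $V=\{v_k^*\}$ and $U=\bigcup_kA(v_k^*)$.

Otherwise we may assume that $\|v_j^*\pm v_k^*\|\ge b$ for $j\ne k$, where $0<b\le c$. The weak-star open sets $O_k=\{u^*:\|u^*\pm v_k^*\|>b/3\}$ have pairwise disjoint complements. Fix a weak-star cluster point of $(v_k^*)$. After discarding at most one index, each $O_k$ contains a weak-star closed neighbourhood $W_k$ of this point. Pass to a subsequence such that $v_j^*\in W_k$ for $j>k$. Then
$$F_k=\mathrm{cl}^*\{\pm v_j^*:j\ne k\}\subset O_k.$$
For large $k$, the point $t_kv_k^*$ is therefore outside the weak-star closed set $F_k+(b/6)B^*$. Hence it lies in the weak-star closure of $A(v_k^*)\setminus(F_k+(b/6)B^*)$. We take $V=\{v_k^*\}$ and
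$$U=\{u^*\in S^*:\|u^*\pm v_j^*\|\ge b/6\text{ for all }j\}.$$

(d) The Kadec property is necessary by (a). If distinct $u_1^*,u_2^*\in S^*$ have their midpoint $v^*$ in $S^*$, take $U=\{u_1^*,u_2^*\}$ and $V=\{v^*\}$.

(e) If the dual norm is not uniformly convex, there are $c\in\,]0,1/3]$ and $p_k^*,q_k^*\in S^*$ with $\|p_k^*-q_k^*\|\ge6c$ whose midpoints $w_k^*$ satisfy $1-c\le\|w_k^*\|\to1$. Put $v_k^*=w_k^*/\|w_k^*\|$. The distances from $p_k^*$ and $q_k^*$ to $v_k^*$ lie in $[2c,1+c]$, so both functionals belong to $A(v_k^*)$. It suffices to find a subsequence for which $U=\{p_k^*,q_k^*\}$ and $V=\{v_k^*\}$ satisfy the hypothesis of Proposition 5.3.

If $\{v_k^*\}$ is totally bounded, a subsequence of diameter at most $c$ will do. Otherwise assume $\|v_j^*\pm v_k^*\|\ge b>0$ for $j\ne k$. For each $k$, at most two indices $j$ have $v_j^*$ or $-v_j^*$ at distance less than $b/2$ from $\{p_k^*,q_k^*\}$. Join $k$ to these indices. Six indices span at most twelve edges, so they cannot be pairwise joined. Ramsey's theorem gives an infinite set of indices no two of which are joined, as required.

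(f) If $\dim X\ge2$, choose linearly independent $u_1^*,u_2^*\in S^*$ with $\|u_1^*+u_2^*\|\ge\varepsilon_0$. Take $U=\{u_1^*,u_2^*\}$, and let $V$ consist of their normalized midpoint. ∎

## 6. EQUIVALENT NORMS

Transversality is unchanged by renorming, whereas independence at a given level is not. One might therefore hope to adapt the norm to the sets. The next theorem rules this out in three classes of spaces. Parts (a) and (b) use the classical observation that a norm cannot grow geometrically along arbitrarily long branches of bounded trees (compare [13, 19]). Here consecutive generations of a tree are assigned to different sets.

**THEOREM 6.1.** *In each case below there are closed sets $C_1,C_2\subset X$, transversal at $0$ and both compactly epi-Lipschitzian at $0$, such that for every equivalent norm on $X$ the set*
$$M=\partial d(0,C_1)\cap(-\partial d(0,C_2))$$
*has the stated property. Distances and dual norms are computed in that norm.*

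(a) *If $\operatorname{Sz}(X)>\omega$ and $\partial=\partial_G$, then $M$ contains functionals of norm arbitrarily close to one.*

(b) *If $X$ is not superreflexive and $\partial=\partial_C$, the same conclusion holds.*

(c) *If $X$ is not Asplund and $\partial=\partial_G$, then $M$ contains a functional of norm one.*

We need a selection lemma.

**LEMMA 6.2.** *Let $Y$ be a separable Banach space, $K\subset Y^*$ weak-star compact, $y^*\in s_\eta(K)$, and $F\subset Y^*$ a finite dimensional subspace. Every weak-star neighbourhood of $y^*$ contains a point of $K$ at distance at least $\eta/5$ from $F$.*

*Proof.* Choose $y_n^*\in K$ converging weak-star to $y^*$ with $\|y_n^*-y^*\|>\eta/2$. If the assertion fails, then for large $n$ there are $f_n^*\in F$ with $\|y_n^*-f_n^*\|<\eta/5$. Along a subsequence, $f_n^*\to f^*$ in norm. Then $\|y^*-f^*\|\le\eta/5$, and along that subsequence $\limsup\|y_n^*-y^*\|\le2\eta/5$, a contradiction. ∎

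*Proof of Theorem 6.1.* In each case we construct functionals $w_\nu^*\in X^*$, indexed by the nodes of a countable union of countable rooted trees. For some unit vector $e$ and some $c>0$, they will satisfy:

(A) $\langle w_\nu^*,e\rangle\ge1$ and $\|w_\nu^*\|\le3$ for every $\nu$.

(B) For any two distinct nodes, one of the two functionals is at distance at least $c$ from the line spanned by the other.

Let $U$ and $V$ consist of the normalized functionals at even and odd depth, respectively. All three parts of Proposition 5.3 then apply, with $\delta=c/3$, and they provide $C_1$ and $C_2$. Below, $|\cdot|$ denotes an arbitrary equivalent norm on $X$ and its dual.

(a) Take a separable closed subspace $Y$ with $\operatorname{Sz}(Y)>\omega$, and unit vectors $e\in Y$, $e^*\in Y^*$ with $\langle e^*,e\rangle=1$. For some $\eta>0$ the sets
$$K_0=2e^*+B_{Y^*},\qquad K_{n+1}=s_\eta(K_n)$$
are all nonempty. Fix a metric for the weak-star topology of $K_0$.

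For each $n\ge1$ take a copy $T_n$ of the tree of sequences of positive integers of length at most $n$. Enumerate all the nodes of these trees so that parents precede their children. Using Lemma 6.2, choose functionals $y_\nu^*\in Y^*$ successively so that:

- $y_\nu^*\in K_{n-m}$ if $\nu\in T_n$ has depth $m$;
- $y_\nu^*$ is at distance at least $\eta/5$ from the span of all earlier choices;
- the functional at the $j$th child of a node is within $1/j$ of the functional at that node, in the weak-star metric.

For the root of $T_n$, the lemma is applied at any point of $K_{n+1}$.

Extend the functionals at the leaves to $X$ without increasing their norms. Then, working towards the root, let $w_\nu^*$ be a weak-star cluster point of the extensions at the children of $\nu$. It extends $y_\nu^*$, so (A) and (B) hold.

Let $\theta>0$. By (A), the numbers $|w_\nu^*|$ lie between two positive constants. Hence some nonterminal node $\nu$ satisfies

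$$|w_{\nu'}^*|\le(1+\theta)|w_\nu^*|\quad\text{for all children }\nu'\text{ of }\nu.\tag{6.1}$$

Otherwise the norm would grow by a factor $(1+\theta)^n$ along a branch of $T_n$, for every $n$.

Put $\mu=(1+\theta)|w_\nu^*|$. By Proposition 5.3(ii), one of the sets $\partial_Gd(0,C_i)$ contains $\pm w_\nu^*/\mu$, and the other contains all the $\pm w_{\nu'}^*/\mu$. The latter set is weak-star closed, so it also contains $\pm w_\nu^*/\mu$. Thus $M$ contains a functional of norm $1/(1+\theta)$.

(b) Fix unit vectors $e\in X$ and $e^*\in X^*$ with $\langle e^*,e\rangle=1$, and put $\pi x=x-\langle e^*,x\rangle e$. We construct a dyadic tree of each height $n$ in turn.

Let $Y$ be the common kernel of $e^*$ and the finitely many functionals already constructed. Take $z_j,z_i^*$ from Theorem 2.2(b) with $N=2^n$, and extend the $z_i^*$ to elements of $B^*$. For each dyadic interval $I\subset\{1,\dots,N\}$ put
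$$w_I^*=e^*+\frac1{\#I}\sum_{i\in I}z_i^*\circ\pi.$$
Each nonterminal functional is the midpoint of its two children, and (A) holds with $\langle w_I^*,e\rangle=1$. Moreover,
$$\langle w_I^*,z_j\rangle=\frac{\#(I\cap[1,j])}{2\,\#I}.$$
Evaluation at $z_N$ shows that $w_I^*$ is at distance at least $1/2$ from the span of the earlier trees.

Let $I\ne I'$ be dyadic intervals with $\#I'\le\#I$. As $j$ crosses $I'$, the displayed fraction grows by $1/2$ for $I'$ and by at most $1/4$ for $I$. So $|\langle w_I^*-w_{I'}^*,z_j\rangle|\ge1/8$ for some $j$. Evaluating at $e$ and at this $z_j$ gives, for every real $\lambda$,
$$\|w_I^*-\lambda w_{I'}^*\|\ge\max\Big\{|1-\lambda|,\ \frac18-\frac{|1-\lambda|}2\Big\}\ge\frac1{12}.$$
Thus (B) holds. We finish as in (a), from (6.1), using the convexity of $\partial_Cd(0,C_i)$ in place of closedness.

(c) Take a separable closed subspace $Y$ with nonseparable dual, and $e,e^*$ as in (a). For some $\eta>0$, the ball $2e^*+B_{Y^*}$ contains an uncountable $2\eta$-separated set. After countably many points are removed, this set has no weak-star isolated point. Its weak-star closure $K$ then satisfies $s_\eta(K)=K$.

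Choose $y_\nu^*\in K$ as in (a), now on the tree of all finite sequences of positive integers. Each functional is the weak-star limit of its children. So the functionals at even depth and those at odd depth have the same weak-star closure $H$.

By Zorn's lemma there is a minimal weak-star compact set $\widetilde H\subset3B^*$ that the restriction map to $Y$ sends onto $H$. Choose extensions $w_\nu^*\in\widetilde H$ of the $y_\nu^*$. Then (A) and (B) hold. By minimality, both the even and the odd families are dense in $\widetilde H$.

The dual norm $|\cdot|$ is bounded and lower semicontinuous on the compact space $\widetilde H$. By Baire's theorem its restriction has a point of continuity $w^*$, and $w^*\ne0$ by (A). The functional $w^*/|w^*|$ belongs to the weak-star closures of both normalized families. By Proposition 5.3(ii) it belongs to $M$. ∎

Theorems 2.2, 5.4 and 6.1 now give the following characterizations.

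**COROLLARY 6.3.** *Consider the property that every transversal pair of closed subsets of $X$ is $\partial$-independent at some level below $2$ in some equivalent norm, which may depend on the pair.*

(a) *For $\partial=\partial_G$ it holds if and only if $\operatorname{Sz}(X)\le\omega$.*

(b) *For $\partial=\partial_C$ it holds if and only if $X$ is superreflexive.*

*If $X$ is separable, the corresponding property at level $2$ holds, for either subdifferential, if and only if $X^*$ is separable.*

## 7. COMPARISON OF LEVELS

Clarke and Raïssi worked with $\partial_C$ in Hilbert space. In that setting the level in Theorem 5.4(e) can be computed from the transversality constant.

**PROPOSITION 7.1.** *Let $X$ be a Hilbert space, and let the closed sets $C_1,C_2$ be transversal at $x_0$ with constant $\tau$. Then they are $\partial_C$-independent at $x_0$ at every level*
$$\varepsilon>2\sqrt{\max(0,1-2\tau^2)}.$$

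*Proof.* We begin with an observation. Let $C$ be closed, $x\in C$, $x^*\in\partial_Cd(x,C)$, and $\langle x^*,h\rangle>c>0$. Some element of $\partial_Gd(x,C)$ satisfies the same strict inequality. By (2.1) with $L=\mathbb Rh$ and Theorem 2.1(c), the set $h+cB$ is exterior to $C$ at points arbitrarily close to $x$. Proposition 3.4 then gives, at points of $C$ arbitrarily close to $x$, unit approximate subgradients $u^*$ with $\langle u^*,h\rangle\ge c$.

Identify $X^*$ with $X$, and let $0<\kappa<\tau$. By Theorem 5.4(a), unit approximate subgradients at points of $C_1$ and $C_2$ in an open neighbourhood of $x_0$ satisfy $\|u_1^*+u_2^*\|\ge2\kappa$. Equivalently, $-\langle u_1^*,u_2^*\rangle\le1-2\kappa^2$.

Put $m=\max(0,1-2\kappa^2)$. Suppose that Clarke subgradients at such points satisfy $-\langle x_1^*,x_2^*\rangle>m$. The observation, applied to $x_1^*$ with $h=-x_2^*$, gives a unit $u_1^*$ with $-\langle u_1^*,x_2^*\rangle>m$. Applied to $x_2^*$ with $h=-u_1^*$, it gives a unit $u_2^*$ with $-\langle u_1^*,u_2^*\rangle>m$. This is impossible.

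Hence $\|x_1^*\|+\|x_2^*\|\ge\varepsilon$ implies $\|x_1^*+x_2^*\|^2\ge\varepsilon^2/2-2m$, which is positive for $\kappa$ close to $\tau$. ∎

The last example shows that this bound is sharp and that distinct levels give distinct conditions.

**EXAMPLE 7.2.** Let $X=\mathbb Re\oplus H_1\oplus H_2$ be an orthogonal sum, where $\|e\|=1$ and $H_1,H_2$ are infinite dimensional Hilbert spaces. Let $0<a<1$ and $b=\sqrt{1-a^2}$. Consider the epi-Lipschitzian sets
$$C_1=\{te+y_1+y_2: at\le b\|y_1\|\},\qquad C_2=\{te+y_1+y_2:-at\le b\|y_2\|\}.$$
Their distance functions are $\max(0,at-b\|y_1\|)$ and $\max(0,-at-b\|y_2\|)$. At every point,
$$\partial_Cd(\cdot,C_1)\subset[0,1](ae+bB_{H_1}),\qquad\partial_Cd(\cdot,C_2)\subset[0,1](-ae+bB_{H_2}).$$
The unit elements of the right sides are $ae+bs_1$ and $-ae+bs_2$, with $s_i$ a unit vector of $H_i$. Each is a gradient at points arbitrarily close to $0$, and so it is an approximate subgradient at $0$. Hence $\tau=\sigma=b/\sqrt2$, and the bound of Proposition 7.1 equals $2a$.

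Letting $s_i$ tend weakly to $0$ gives
$$ae\in\partial_Gd(0,C_1)\cap(-\partial_Gd(0,C_2)).$$
For both subdifferentials, therefore, the sets are independent at $0$ exactly at the levels $\varepsilon>2a$. Condition (1.2), strong independence, and the criteria based on Clarke or approximate normal cones all fail, while Theorem 4.2 applies and gives the exact transversality constant.

## REFERENCES

1. E. Bishop and R. R. Phelps, The support functionals of a convex set, *Proc. Sympos. Pure Math.* **7** (1963), 27–35.
2. J. M. Borwein and J. R. Giles, The proximal normal formula in Banach space, *Trans. Amer. Math. Soc.* **302** (1987), 371–381.
3. J. M. Borwein and H. M. Strojwas, Tangential approximations, *Nonlinear Anal.* **9** (1985), 1347–1366.
4. H. T. Bui and A. Y. Kruger, Extremality, stationarity and generalized separation of collections of sets, arXiv:1808.05740.
5. F. H. Clarke, "Optimization and Nonsmooth Analysis," Wiley, New York, 1983.
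6. F. H. Clarke and N. Raïssi, Formules d'intersection en analyse non lisse, *Ann. Sci. Math. Québec* **14** (1990), 121–129.
7. N. D. Cuong and A. Y. Kruger, Generalized separation of collections of sets, arXiv:2412.05336.
8. R. Deville, G. Godefroy, and V. Zizler, "Smoothness and Renormings in Banach Spaces," Longman, Harlow, 1993.
9. I. Ekeland, Nonconvex minimization problems, *Bull. Amer. Math. Soc.* **1** (1979), 443–474.
10. P. Enflo, Banach spaces which can be given an equivalent uniformly convex norm, *Israel J. Math.* **13** (1972), 281–288.
11. A. D. Ioffe, Approximate subdifferentials and applications II, *Mathematika* **33** (1986), 111–128.
12. A. D. Ioffe, Approximate subdifferentials and applications 3: The metric theory, *Mathematika* **36** (1989), 1–38.
13. R. C. James, Some self-dual properties of normed linear spaces, *Ann. of Math. Stud.* **69** (1972), 159–175.
14. A. Jourani, Intersection formulae and the marginal function in Banach spaces, *J. Math. Anal. Appl.* **192** (1995), 867–891.
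15. A. Jourani and L. Thibault, Extensions of subdifferential calculus rules in Banach spaces, *Canad. J. Math.* **48** (1996), 834–848.
16. H. Knaust, E. Odell, and Th. Schlumprecht, On asymptotic structure, the Szlenk index and UKK properties in Banach spaces, *Positivity* **3** (1999), 173–199.
17. A. Y. Kruger, Stationarity and regularity of set systems, *Pacific J. Optim.* **1** (2005), 101–126.
18. A. Y. Kruger, D. R. Luke, and N. H. Thao, About subtransversality of collections of sets, *Set-Valued Var. Anal.* **25** (2017), 701–729.
19. G. Lancien, On the Szlenk index and the weak\*-dentability index, *Quart. J. Math. Oxford* **47** (1996), 59–71.
20. M. Raja, On weak\* uniformly Kadec–Klee renormings, *Bull. London Math. Soc.* **42** (2010), 221–228.
21. X. Y. Zheng and K. F. Ng, A unified separation theorem for closed sets in a Banach space and optimality conditions for vector optimization, *SIAM J. Optim.* **21** (2011), 886–911.
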